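# Second-Order Minimax Regret for Active Learning in Multi-group Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner spreads $T$ samples over $d$ groups with unknown variances in order to minimize $\max_k\sigma_k^2/n_k$. The published upper and lower bounds on its normalized regret differ by a factor $\sqrt{\log T}$. For normal, exponential, gamma and centered Laplace arms, we determine the first *two* terms of the minimax regret, with exact constants. Over all instances, the second term has order $1/T$ and is explicit in three moments of a Gaussian maximum. Every least favorable sequence of priors concentrates around equal variances at scale $T^{-1/4}$, where it has a Gaussian limit. On a fixed neighborhood that excludes equal variances, the second term has order $T^{-5/6}$ and involves a zero of the Airy function. On rapidly shrinking neighborhoods it is a Dirichlet eigenvalue. Four batches suffice to attain each expansion. The proof rests on a structural fact: the difficulty of an instance is a strictly concave function of its variance profile.

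**Keywords:** active learning, multi-armed bandits, second-order minimaxity, least favorable priors.

## 1. Introduction

To estimate several means equally well, one should sample each group in proportion to its variance. When the variances are unknown, they must be learned from the samples being allocated. Aznag, Cummings and Elmachtoub (2026) measure the resulting cost by a local minimax value, which they relate to an information quantity called the Variance Local Curvature (VLC). Bounds on the order of this cost do not say which instances are hardest, how a policy should hedge against them, or how the value depends on the radius of the neighborhood. We answer these questions by expanding the value to second order.

**Model.** Fix $d\ge2$ and a known class $\mathcal H$ of distributions. An instance $\mathbf D\in\mathcal H^d$ has unknown variances $\sigma_k^2>0$. Its *profile*, given by $\lambda_k=\sigma_k^2/\sum_j\sigma_j^2$, lies in the open simplex $\Delta$. A policy $\pi$ makes $T$ adaptive, possibly randomized pulls, of which $n_k$ go to arm $k$. Comparing $\max_k\sigma_k^2/n_k$ with the oracle value $\sum_j\sigma_j^2/T$ gives the normalized regret
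$$
\mathrm{Regret}(\pi,\mathbf D)=\mathbb E\,r(n/T\,\|\,\lambda),\qquad r(w\|\lambda)=\max_k\frac{\lambda_k}{w_k}-1 .
$$

**Hypothesis classes.** Let $G_a$ be a gamma variable with shape $a$ and scale one. Throughout, $\mathcal H$ is one of the classes in Table 1. In each of them, a pull of an arm with variance $\sigma^2$ yields a statistic $Y$ distributed as $\sigma^{2/\beta}G_\alpha/\alpha$. We put
$$\nu^2=\beta^2/\alpha=1/(2\,\mathrm{VLC}).$$

*Table 1. The classes, with $X$ denoting an observation.*

| Class | $Y$ | $\alpha$ | $\beta$ | VLC |
|---|---|---|---|---|
| Centered normal | $X^2$ | $1/2$ | $1$ | $1/4$ |
| Normal, unknown mean | $\frac{i}{i+1}(X_{i+1}-\bar X_i)^2$ | $1/2$ | $1$ | $1/4$ |
| Centered Laplace | $\sqrt2\,\lvert X\rvert$ | $1$ | $2$ | $1/8$ |
| Gamma of known shape $\alpha$ (exponential if $\alpha=1$) | $X/\sqrt\alpha$ | $\alpha$ | $2$ | $\alpha/8$ |

In the second row the values of $Y$ are independent, and producing them costs one extra pull per arm.

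**Local neighborhood and minimax value.** For $\Omega\subseteq\Delta$, let
$$
\mathcal V_T(\Omega)=\inf_\pi\ \sup_{\mathbf D:\ \lambda\in\Omega}\mathrm{Regret}(\pi,\mathbf D).
$$
We study the global problem $\Omega=\Delta$ and the neighborhoods of Aznag et al. (2026),
$$\Delta_\rho(\lambda^\star)=\{\lambda\in\Delta:\ \|\lambda/\lambda^\star-\mathbf 1\|_2\le\rho\},\qquad 0<\rho<1.$$

**Remark 1.1 (Symmetry and tolerance).** Our lower bounds hold for all policies, and our upper bounds are attained by permutation-invariant ones. The expansions therefore also hold for the value $\mathcal V_{\rho,\tau}$ of Aznag et al. (2026), whenever the tolerance $\tau$ exceeds the unconstrained value.

### 1.1 Our Contributions

1. *The structure of the difficulty.* The coefficient of $T^{-1/2}$ is a strictly concave function of the profile (Proposition 2.1). Equal variances are thus the unique hardest case for every $d$.

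2. *The next term and a limit law.* We find the global minimax regret up to $o(1/T)$, with no bounds assumed on the variances. We also find the limit law of all least favorable priors (Theorem 2.1).

3. *The role of the radius.* The second term of the local value has three regimes, with transitions at radii $T^{-1/4}$ and $T^{-1/3}$ (Theorem 2.2). A four-batch policy is second-order optimal in each (Section 3).

### 1.2 Related Work

The allocation problem goes back to Antos et al. (2008) and Carpentier et al. (2011). Aznag et al. (2023, 2025) analyze Variance-UCB, whose leading regret term for normal or exponential arms is at most $2\sqrt{3\log T/T}\sum_k\sqrt{\lambda_k}$. Wei et al. (2025) obtain the same order in $T$ with exploration-free rules. The closest work is Aznag et al. (2026), from which we take the local formulation and the loss $r$. We know of no earlier second-order result for this problem.

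The link between second-order minimax risk and principal eigenvalues is due to Levit (1980, 1986) and Bickel (1981), for estimation from a fixed sample. We borrow their idea of using a squared ground state as the prior and its logarithmic gradient as a correction to the estimator. Sudijono et al. (2026) obtain an Airy second-order term for randomized experiments. Second-order analyses of sequential estimation for one population include Hall (1981) and Woodroofe (1985), and our batches follow Hall's idea of stopping short of an estimated target. These results do not cover our setting, where $d$ competing sample sizes are themselves the decision and the loss is not differentiable.

For fixed noise levels, the function in Definition 2.1 is, up to sign, the conjugate of the social surplus of discrete choice theory (see Chiong et al. 2016). Here the noise levels vary with the profile, which makes concavity nontrivial.

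### 1.3 Paper Structure and Notation

**Paper structure.** Section 2 states the results, Section 3 gives the policy, and Section 4 outlines the argument. Appendix A deduces the theorems from five lemmas, and Appendix B contains the remaining proofs.

**Notation.** We write $u=\mathbf 1/d$, $\varepsilon=T^{-1/2}$, $\eta_k=\log\sigma_k^2$ and $x^\vee=\max_kx_k$. The standard basis vectors are $e_k$, and $P$ is the orthogonal projection onto $\mathbf 1^\perp$. Derivatives on $\Delta$ are taken along $\mathbf 1^\perp$. For a profile $\lambda$, put
$$
s_k=\nu/\sqrt{\lambda_k},\qquad S=\mathrm{diag}(s_k),\qquad \Lambda=\mathrm{diag}(\lambda_k),\qquad \Pi=I-\mathbf 1\lambda^\top .
$$
The vector $Z$ is standard normal in $\mathbb R^d$, and $\phi,\Phi$ are the standard normal density and distribution function. The class and $d$ stay fixed as $T\to\infty$. The symbol $\tilde O$ hides powers of $\log T$.

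## 2. The Difficulty Function and Main Theorems

**Definition 2.1 (Difficulty function).** For $\lambda\in\Delta$ and $x,c\in\mathbb R^d$, let
$$
\ell_\lambda(x)=x^\vee-\lambda\cdot x,\qquad W(\lambda,c)=\mathbb E\,\ell_\lambda(c+SZ),\qquad C(\lambda)=\min_cW(\lambda,c).
$$
Let $b(\lambda)$ be the minimizer in $\mathbf 1^\perp$, which is unique by Lemma A.1. Put $H(\lambda,c)=\nabla_c^2W(\lambda,c)$ and $H(\lambda)=H(\lambda,b(\lambda))$.

Here $\ell_\lambda$ is the first-order form of the loss, $\varepsilon SZ$ is the error in the estimated log-variances, and $\varepsilon c$ is a deliberate bias. For two arms, $C(\lambda)=\nu\,\phi(\Phi^{-1}(\lambda_1))/\sqrt{\lambda_1\lambda_2}$.

**Proposition 2.1 (Concavity).** *The function $C$ is smooth and symmetric, and its Hessian is negative definite at every point of $\Delta$. In particular, $u$ is its unique maximizer and its only critical point.*

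### 2.1 Main Results

Let $m_j=\mathbb E[(Z^\vee)^j]$, and define
$$
s=\nu\sqrt d=\sqrt{\frac{d}{2\,\mathrm{VLC}}},\qquad
\kappa=\sqrt{\Big(m_2+1-\frac2d\Big)^2-m_1m_3-\Big(1-\frac3d\Big)m_1^2}.
$$
The radicand is positive by Lemma A.2. Call a sequence of priors on $\mathcal H^d$ *least favorable* if its Bayes regret is $\mathcal V_T(\Delta)+o(1/T)$.

**Theorem 2.1 (Global minimax regret).** *As $T\to\infty$,*
$$
\mathcal V_T(\Delta)=\frac{s\,m_1}{\sqrt T}+\frac{s^2}{T}\left[\frac{3\beta+1}{6\beta}\,(m_2-1)-\frac\kappa2\right]+o\Big(\frac1T\Big).
$$
*Least favorable sequences of priors exist. Under every such sequence,*
$$
T^{1/4}(d\lambda-\mathbf 1)\ \Longrightarrow\ \mathrm{Normal}\Big(0,\ \frac{2sm_1}{\kappa}\,P\Big).
$$

The local result needs three more quantities. Let $-z_{\rm Ai}=-2.3381\ldots$ be the largest zero of the Airy function, and let
$$\Xi(\lambda)=2\nu^4\,\nabla C(\lambda)^\top H(\lambda)\nabla C(\lambda).$$
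Let $\mu(\lambda^\star)$ be the smallest Dirichlet eigenvalue of $\psi\mapsto-2\nu^4\,\mathrm{tr}(H(\lambda^\star)\nabla^2\psi)$ on the ellipsoid $\mathsf E=\{y\perp\mathbf 1:\|y/\lambda^\star\|_2<1\}$.

**Theorem 2.2 (Local minimax regret).** *Fix $\lambda^\star\in\Delta$, $\rho_0\in(0,1)$ and $\gamma\in[0,1/2)$. Put $\rho=\rho_0T^{-\gamma}$ and $\Omega=\Delta_\rho(\lambda^\star)$.*

*(a) If $\gamma=0$ and $u$ is interior to $\Omega$, or if $\lambda^\star=u$ and $\gamma<1/4$, then $\mathcal V_T(\Omega)=\mathcal V_T(\Delta)+o(1/T)$.*

*(b) Suppose that $\gamma<1/3$ and $u\notin\Omega$ for large $T$. With $\lambda^\circ$ the maximizer of $C$ on $\Omega$,*
$$
\mathcal V_T(\Omega)=\frac{C(\lambda^\circ)}{\sqrt T}-\frac{z_{\rm Ai}\,\Xi(\lambda^\circ)^{1/3}+o(1)}{T^{5/6}} .
$$

*(c) If $\gamma>1/3$, or if $\lambda^\star=u$ and $\gamma>1/4$, then*
$$
\mathcal V_T(\Omega)=\frac{C(\lambda^\star)}{\sqrt T}-\frac{\mu(\lambda^\star)+o(1)}{\rho^2\,T^{3/2}} .
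$$

### 2.2 Discussions

**The VLC does not determine the second term.** For two normal arms, Theorem 2.1 reads
$$
\mathcal V_T(\Delta)=\frac{2}{\sqrt{\pi T}}-\frac{2\sqrt{1-2/\pi}}{T}+o(1/T).
$$
For three normal arms the two terms are approximately $2.073/\sqrt T-1.578/T$. Three gamma arms of shape $2$ have the same VLC but give $2.073/\sqrt T-1.716/T$. The difference comes from the skewness of the variance estimate.

**Heterogeneous profiles.** Corollary 2.1 of Aznag et al. (2026) bounds the local coefficient of $T^{-1/2}$ below by a universal multiple of
$$
\Big(d\sum_k\lambda_k\big(1-\lambda_k^2/\|\lambda\|_2^2\big)\big/\mathrm{VLC}\Big)^{1/2}.
$$
Theorem 2.2(c) shows that this multiple cannot be independent of $d$. Indeed, Lemma A.1 and the inequality $\mathbb E[Z_k\mid A]\le\sqrt{2\log(1/\Pr A)}$ give
$$C(\lambda)\le\nu\sum_k\sqrt{2\lambda_k\log(1/\lambda_k)}.$$
As $\lambda\to(\frac12,\frac12,0,\dots,0)$, this upper bound tends to $2\nu\sqrt{\log2}$, while the first display tends to $\nu\sqrt d$. Our proofs do not use their lower bound.

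## 3. A Second-Order Optimal Policy

### 3.1 Allocation Rule

The policy has two inputs: a compact set $\mathcal K\subset\Delta$ and a *drift* $g:\Delta\to\mathbf 1^\perp$. Define
$$
c(\lambda)=b(\lambda)-\varepsilon\nu^2g(\lambda),\qquad w_k(\lambda)=\frac{\lambda_ke^{-\varepsilon c_k(\lambda)}}{\sum_j\lambda_je^{-\varepsilon c_j(\lambda)}} .
$$
Given values of $Y$ from each arm, we estimate $\eta_k$ by $\hat\eta_k=\beta\log\bar Y_k$ and the profile by $\hat\lambda\propto e^{\hat\eta}$.

1. Collect $n_0=\lceil T^{0.45}\rceil$ values from each arm and compute $\hat\lambda^{(1)}$. These pilot values are not reused. If $\hat\lambda^{(1)}\notin\mathcal K$, switch to the coarse branch below.
2. Collect $N_k=\lfloor(1-T^{-0.2})\hat\lambda^{(1)}_kT\rfloor$ new values from arm $k$ and compute $\hat\lambda^{(2)}$.
3. Extend that sample to $N_k'=\lfloor Tw_k(\hat\lambda^{(2)})\rfloor-2n_0$ values and compute $\hat\lambda^{(3)}$.
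4. With $w=w(\hat\lambda^{(3)})$ and $U$ uniform on $[0,1)$, bring the total pull counts to
$$n_k=\Big\lfloor U+T\sum_{j\le k}w_j\Big\rfloor-\Big\lfloor U+T\sum_{j<k}w_j\Big\rfloor .$$

The rounding in step 4 is unbiased, changes each count by less than one, and preserves the total.

**Coarse branch.** Let $\mathcal I=\{k:\hat\lambda_k^{(1)}\ge T^{-0.35}\}$, and let $\lambda'\in\Delta$ be proportional to $(\max\{\hat\lambda_k^{(1)},T^{-0.35}\})_k$. Perform step 2 for the arms in $\mathcal I$ only. Take $w\propto e^a$, where
$$
a_k=\hat\eta_k^{(2)}-\varepsilon b_k(\lambda')\quad(k\in\mathcal I),\qquad a_k=\hat\eta_k^{(1)}+T^{-0.2}\quad(k\notin\mathcal I).
$$
Finish with any counts $n_k\ge n_0+1+T'w_k$, where $T'=T-d(n_0+2)$.

In either branch, if an instruction is infeasible, the remaining budget is spent arbitrarily.

### 3.2 Distance to Optimality

For Theorem 2.1, the drift is a truncated linear field pointing toward $u$. To leading order near $u$, the resulting rule shrinks the plug-in allocation by a power:
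$$
n_k\ \propto\ (\hat\sigma_k^2)^{\,1-\chi/\sqrt T},\qquad \chi=\frac{s}{2m_1}\Big(m_2+1-\frac2d+\kappa\Big).
$$
The summand $\kappa$ comes from the drift. With $g=0$ the policy is still first-order minimax, but its worst-case regret exceeds the optimum by $(s^2\kappa/2+o(1))/T$. This follows from (A.3) below.

## 4. Proof Outline

**Overview.** Both bounds lead to the top of the spectrum of the operator
$$
\psi\ \mapsto\ \frac{2\nu^4}{T}\,\mathrm{tr}(H\nabla^2\psi)+C\psi\qquad\text{on }\Omega .
$$
Near an interior maximum of $C$, this is a harmonic oscillator. Near a boundary maximum, it is an Airy operator. On a very small domain, $C$ is effectively constant.

**(i) Locating the hardest profiles.** We bound the Hessian of $C$ by a sum of one-arm terms. Each is negative by the Brascamp–Lieb inequality and an inequality for the Mills ratio.

**(ii) Accounting for adaptivity.** Sample sizes fluctuate by order $\sqrt T$ and are correlated with the estimation errors, which affects the $1/T$ term. For the upper bound we compute this effect through a Gaussian coupling. For the lower bound we expand the posterior around the allocation that the policy actually made. The posterior does not depend on the sampling rule, so this covers all policies.

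## 5. Conclusions

The VLC sets the scale of the regret, and the shape of $C$ near its maximum over the neighborhood governs the next term. We have not treated growing $d$, the two borderline exponents in Theorem 2.2, or neighborhoods with $u$ on their boundary. Classes whose VLC varies with the variance, such as Bernoulli arms, would need a replacement for Proposition 2.1.

## Appendix A. Proof Overview of Theorems 2.1 and 2.2

Throughout, $h=h_T$ is a length scale with $T^{-\gamma'}\le h\le1$ for some fixed $\gamma'<1/2$, and $\delta=\varepsilon/h$. Thus $\delta\ge\varepsilon$, and $\delta$ decays polynomially. An event is *negligible* if its probability is $O(T^{-p})$ for every $p$.

If $x=\log(\lambda/w)$ up to a multiple of $\mathbf 1$, then direct substitution gives
$$
1+r(w\|\lambda)=\sum_j\lambda_je^{x^\vee-x_j}=\Big(\sum_jw_je^{x_j-x^\vee}\Big)^{-1}.\tag{A.1}
$$

### A.1 The Gaussian Problem

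**Lemma A.1.** *The matrix $H(\lambda,c)$ annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$. The minimizer $b$ is unique and smooth. For $\lambda$ in a compact set there is $c_0>0$ such that*
$$W(\lambda,c)-C(\lambda)\ge c_0\min\{|c-b|^2,|c-b|\}\qquad\text{for all }c\perp\mathbf 1.$$
*The index $K$ of the largest coordinate of $b+SZ$ satisfies*
$$
\Pr(K=k)=\lambda_k,\qquad C(\lambda)=\mathbb E[s_KZ_K],\qquad \mathbb E[(e_K-\lambda)(SZ)^\top]=HS^2 .
$$

**Lemma A.2.** *The radicand defining $\kappa$ is positive. Moreover,*
$$
H(u)=\frac{m_1}{(d-1)s}P,\qquad \nabla b(u)=\frac{sd\,(m_2+1-2/d)}{2m_1}P,
$$
*and for $x\perp\mathbf 1$,*
$$
C(u+x/d)=sm_1-\mathsf k|x|^2+O(|x|^3),\qquad \mathsf k=\frac{s\kappa^2}{8(d-1)m_1}.
$$

### A.2 Bounding the Regret of the Policy

Put $B_0=s^2(m_2-1)(3\beta+1)/(6\beta)$. Call the pilot *good* if $|\hat\eta^{(1)}_k-\eta_k|\le T^{-0.22}$ for all $k$. The law of these errors does not depend on the instance, and a bad pilot is negligible by Chernoff's bound. Our policy always has $r\le T$, so negligible events do not affect its expansions.

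**Lemma A.3 (Main branch).** *Suppose that $|\nabla^jg|=O(h^{-1-j})$ for $j=0,1,2$ on compact subsets of $\Delta$. There is a continuous function $B^+$, independent of $g$, with $B^+(u)=B_0$ and the following property. Uniformly over instances and good pilots with $\hat\lambda^{(1)}\in\mathcal K$,*
$$
\varepsilon^{-1}\mathbb E[r\mid\text{pilot}]=C+\varepsilon B^++\nu^4\varepsilon^2\Big[\tfrac12g^\top Hg+\mathrm{tr}(H\nabla g)\Big]+o(\varepsilon+\delta^2),
$$
*where the right side is evaluated at the true profile.*

**Lemma A.4 (Coarse branch).** *Uniformly over all instances and good pilots, the coarse branch satisfies $\varepsilon^{-1}\mathbb E[r\mid\text{pilot}]\le C(\lambda')+o(1)$.*

### A.3 Bounding the Bayes Regret

Let $\mathsf Y=\{\varrho>0\}\subset\mathbb R^{d-1}$ be an open ellipsoid, with $\varrho$ a quadratic polynomial. A *test function* is an $L^2$-normalized function on $\mathsf Y$ of the form
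$$\psi\propto(\psi_0+a\varrho)e^{-a/\varrho},\qquad 0\le\psi_0\in C_c^\infty(\mathsf Y),\quad a>0.$$
Letting $a\downarrow0$ shows that test functions approximate every normalized $\psi_0$ of this kind in the Sobolev space $H^1$.

**Lemma A.5.** *Fix a test function $\psi$. For each $T$, let $y\mapsto\lambda$ be an injective affine map that sends $\mathsf Y$ into a fixed compact subset of $\Delta$ and has an $O(1/h)$-Lipschitz inverse. There is a prior on instances under which $y$ has density $\psi^2$ and, uniformly over policies,*
$$
\varepsilon^{-1}\mathbb E\,r\ \ge\ \int_{\mathsf Y}\Big[(C+\varepsilon B^-)\psi^2-2\nu^4\varepsilon^2\,\nabla_\lambda\psi^\top H\nabla_\lambda\psi\Big]dy-o(\varepsilon+\delta^2).
$$
*Here $B^-$ is a fixed continuous function with $B^-(u)=B_0$.*

### A.4 Putting Everything Together: Proof of Theorem 2.1

Take $h=T^{-1/4}$, so that $h^2=\delta^2=\varepsilon$. Use the coordinate $y=d(\lambda-u)/h\in\mathbf 1^\perp$, and set
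$$
\mathsf a=\frac{2s^3m_1}{d-1},\qquad \theta=\sqrt{\mathsf k/\mathsf a}=\frac{\kappa}{4sm_1},\qquad E_0=(d-1)\mathsf a\theta=\frac{s^2\kappa}2 .
$$

**Step 1: lower bound.** By Lemmas A.2 and A.5, every test function gives
$$
\liminf\big(T\mathcal V_T(\Delta)-sm_1\sqrt T\big)\ \ge\ B_0-\int\big(\mathsf a|\nabla\psi|^2+\mathsf k|y|^2\psi^2\big)\,dy .\tag{A.2}
$$
The integral equals $E_0$ for $\psi\propto e^{-\theta|y|^2/2}$, and test functions on large balls approach this value. The lower limit is therefore at least $B_0-E_0$.

**Step 2: upper bound.** Let $\mathcal K$ contain $u$ in its interior. Let $f$ be a smooth vector field on $\mathbf 1^\perp$ that is bounded together with its derivatives, and run the policy with $g=2d\,f(y)/h$. Define
$$
\mathcal E_T=T\,\mathrm{Regret}-sm_1\sqrt T-B_0,\qquad \mathcal R_f(y)=\mathsf a\big(|f|^2+\operatorname{div}f\big)-\mathsf k|y|^2 .
$$
We claim that, for some constants $M_f$ and $c_1>0$,
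$$
\mathcal E_T=\mathcal R_f(y)+o(1)\ \text{ uniformly for bounded }y,\qquad \mathcal E_T\le M_f-c_1|y|^2\ \text{ for all instances}.\tag{A.3}
$$
For bounded $y$, every good pilot leads to the main branch, so Lemmas A.2 and A.3 give the first statement.

For the second, Proposition 2.1 implies that $C(u)-C(\lambda)$ is at least a constant times $|\lambda-u|^2$ on all of $\Delta$. Together with Lemma A.3, this handles the main branch. In the coarse branch $\lambda'$ is bounded away from $u$. By Lemma A.4, the conditional value of $\mathcal E_T$ is then at most a negative multiple of $\sqrt T$, which suffices because $|y|^2\le d^2\sqrt T$.

Now take $f_L(y)=-\theta y/\sqrt{1+t}$, where $t=|y|^2/L^2$. Then
$$
\mathcal R_{f_L}=-\frac{\mathsf kL^2t^2}{1+t}-\mathsf a\theta\Big[\frac{d-1}{(1+t)^{1/2}}-\frac{t}{(1+t)^{3/2}}\Big]\le-E_0-\frac{\mathsf kL^2t^2}{1+t}+\mathsf a\theta d\min\{t,1\}.
$$
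The supremum of the right side is $-E_0+O(L^{-2})$. Applying (A.3) and letting $L\to\infty$ proves the expansion. A diagonal choice among the priors of Step 1 gives a least favorable sequence.

**Step 3: limit law.** Take any least favorable sequence. For each $f$ as above, the prior mean of $\mathcal E_T$ has lower limit at least $-E_0$. By (A.3), the second moments of $y$ stay bounded, so its laws are tight.

Let $Q$ be a limit point. It has a finite second moment. Since $\mathcal E_T$ is bounded above and converges locally uniformly, $\int\mathcal R_f\,dQ\ge-E_0$. Apply this to $f=f_L+t\varphi$, with $\varphi$ a smooth compactly supported field and $t\in\mathbb R$. Letting $L\to\infty$ by dominated convergence gives
$$
t\int(\operatorname{div}\varphi-2\theta y\cdot\varphi)\,dQ+t^2\int|\varphi|^2dQ\ \ge\ 0\qquad\text{for all }t .
$$
The coefficient of $t$ must vanish. This is Stein's equation, and it says that $e^{\theta|y|^2}Q$ has zero distributional gradient. Hence $Q$ is centered normal with covariance $P/(2\theta)$, as claimed. ∎

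### A.5 Proof of Theorem 2.2

**Part (a).** The priors used in (A.2) are supported in $\Omega$ for large $T$, and $\mathcal V_T(\Omega)\le\mathcal V_T(\Delta)$.

In the other two parts, choose $\mathcal K$ to contain a fixed neighborhood of all the sets $\Omega$. Good pilots then lead to the main branch.

**Part (b).** Take $h=T^{-1/3}$, so that $\delta^2=h$ and $\varepsilon=o(h)$. The point $\lambda^\circ$ is fixed if $\gamma=0$ and tends to $\lambda^\star\ne u$ otherwise. By Proposition 2.1, it lies on $\partial\Omega$, the vector $\nabla C(\lambda^\circ)$ is an outer normal, and $\Xi(\lambda^\circ)$ has a positive limit $\Xi_0$. Put $E=z_{\rm Ai}\Xi_0^{1/3}$.

For the lower bound, let $h'=h^{3/4}\rho^{1/4}$. Choose an orthonormal basis $v_2,\dots,v_{d-1}$ of the tangent space to $\partial\Omega$ at $\lambda^\circ$, and set
$$
\lambda=\lambda^\circ-hy_1\frac{\nabla C(\lambda^\circ)}{|\nabla C(\lambda^\circ)|^2}+h'\sum_{i\ge2}y_iv_i .
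$$
Let $\mathsf Y$ be a ball with closure in $\{y_1>0\}$. The curvature of $\partial\Omega$ is $O(1/\rho)$, and $h'^2/\rho=o(h)$. So the image of $\mathsf Y$ lies in $\Omega$ for large $T$, and $C=C(\lambda^\circ)-hy_1+o(h)$ on it. As $h=o(h')$, Lemma A.5 gives
$$
\sqrt T\,\mathcal V_T(\Omega)\ge C(\lambda^\circ)-h\int\big(\Xi_0(\partial_1\psi)^2+y_1\psi^2\big)dy-o(h).
$$
Every compact subset of the half-space lies in such a ball. We may therefore approximate the product of $\mathrm{Ai}(\Xi_0^{-1/3}(y_1-E))$ with a fixed bump in the other variables. This makes the integral arbitrarily close to $E$.

For the upper bound, put $y=(C(\lambda^\circ)-C(\lambda))/h$, which is nonnegative on $\Omega$. Take $g=-2f(y)\nabla C(\lambda)/h$ with $f\in C_c^\infty(\mathbb R)$. By Lemma A.3,
$$
\sqrt T\,\mathrm{Regret}=C(\lambda^\circ)+h\big[\Xi(\lambda)\,(f^2+f')(y)-y+o(1)\big].
$$
For $\lambda\in\Omega$ and bounded $y$, we have $|\lambda-\lambda^\circ|\to0$ uniformly. So $\Xi(\lambda)$ may be replaced by $\Xi_0$.

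Fix $E'<E$, and let $f_0$ be the logarithmic derivative of $\mathrm{Ai}(\Xi_0^{-1/3}(y-E'))$. It is smooth on a neighborhood of $[0,\infty)$ and satisfies $\Xi_0(f_0^2+f_0')-y=-E'$. At infinity, $f_0=O(y^{1/2})$ and $f_0'=O(y^{-1/2})$. Cutting $f_0$ off smoothly over $[L,2L]$ therefore increases $f^2+f'$ by at most $O(L^{-1/2})$. Extend the result to an element of $C_c^\infty(\mathbb R)$. Letting $L\to\infty$ and $E'\uparrow E$ finishes this part.

**Part (c).** Take $h=\rho$ and $\lambda=\lambda^\star+hy$. The hypotheses give $\varepsilon=o(\delta^2)$ and $C=C(\lambda^\star)+o(\delta^2)$ on $\Omega$. Lemma A.5 with $\mathsf Y=\mathsf E$, together with the variational formula for $\mu$, gives the lower bound.

For the upper bound, fix $a>1$ and let $\psi$ be the positive ground state on $a\mathsf E$. Its eigenvalue is $\mu/a^2$. Let $f$ be $\nabla\log\psi$ times a cutoff function of $\|y/\lambda^\star\|_2$ that equals one near $\overline{\mathsf E}$ and is compactly supported in $a\mathsf E$. With $g=2f(y)/h$, Lemma A.3 gives
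$$\sqrt T\,\mathrm{Regret}=C(\lambda^\star)-\delta^2\mu/a^2+o(\delta^2)\qquad\text{on }\Omega.$$
Let $a\downarrow1$. ∎

**Symmetry.** The drifts giving the upper bounds in Theorem 2.1 and part (b) commute with permutations of the arms. The drift in part (c) commutes with the permutations fixing $\lambda^\star$. Its copies at the other permutations of $\lambda^\star$ have disjoint supports for large $T$, so they can be added to it. With $\mathcal K$ symmetric, each upper bound then holds on all permuted copies of $\Omega$. An initial random relabeling thus makes the policy permutation invariant at no cost, which justifies Remark 1.1.

## Appendix B. Proof of Technical Lemmas

### Proof of Lemma A.1

The function $W$ is smooth, convex in $c$, and unchanged by adding multiples of $\mathbf 1$ to $c$. Its derivative in $c_k$ is the probability that $k$ maximizes $c+SZ$, minus $\lambda_k$.

Let $F_k$ be the distribution function of $c_k+s_kZ_k$. For $j\ne k$,
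$$H_{jk}=-\int F_j'F_k'\prod_{i\ne j,k}F_i\,dx<0 .$$
The rows of $H$ sum to zero, so $H$ is the Laplacian of a complete graph with positive weights.

By Jensen's inequality, $W(\lambda,c)\ge\ell_\lambda(c)\ge(\min_k\lambda_k)(c^\vee-\min_kc_k)$. So a minimizer exists in $\mathbf 1^\perp$. It is unique by strict convexity and smooth by the implicit function theorem. The growth bound follows from compactness and convexity along rays.

The first-order condition is $\Pr(K=k)=\lambda_k$, and it implies $C=\mathbb E[s_KZ_K]$. Differentiating the Gaussian density in $c_j$ gives $H_{kj}=\mathbb E[\mathbf 1_{K=k}Z_j]/s_j$, which is the last identity. ∎

### Proof of Proposition 2.1

Smoothness and symmetry follow from Lemma A.1 and the definition. It remains to bound the Hessian.

**Step 1: a Mills ratio inequality.** This elementary step is in the spirit of Sampford (1953), and we claim no novelty for it. Let $R=\phi/\Phi$, $q(z)=z+R(z)$ and $v=q'$. Then $R'=-qR$. The quantities $q$ and $v$ are the mean and variance of the density proportional to $e^{zx-x^2/2}$ on $x>0$, so both are positive. Also,
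$$
v=1-qR,\qquad v'=(1-v)(q^2-v)/q .
$$
We claim that
$$
p:=v(1+v)-q^2(1-v)>0\qquad\text{on }\mathbb R .\tag{B.1}
$$
As $a=-z\to\infty$, the usual Mills expansion gives $q=a^{-1}-2a^{-3}+10a^{-5}+O(a^{-7})$ and $v=a^{-2}-6a^{-4}+50a^{-6}+O(a^{-8})$. Hence $p=4a^{-6}+O(a^{-8})$, which is positive for large $a$.

At any zero of $p$ we have $v'=2v^2/q$, and therefore
$$p'=v'(1+2v+q^2)-2qv(1-v)=2v^2(v+q^2)/q>0 .$$
At a first zero we would have $p'\le0$. So there is no zero, and (B.1) holds.

**Step 2: separating the arms.** Fix $\tau\ne0$ with $\lambda\cdot\tau=0$, and fix $\Gamma\in\mathbb R^d$. Consider the path
$$\lambda_k(t)=\lambda_k(1+2t\tau_k),\qquad c_k(t)=b_k+ts_k\tau_k\Gamma_k .$$
Along it, the maximum has distribution function $F(x)=\exp(-\sum_k\Psi_k)$, where
$$
\Psi_k=-\log\Phi(z_k),\qquad z_k=\sqrt{1+2t\tau_k}\,\Big(\frac{x-b_k}{s_k}-t\tau_k\Gamma_k\Big).
$$
Dots denote derivatives at $t=0$. We have $\dot z_k=\tau_k(z_k-\Gamma_k)$ and $\ddot z_k=-\tau_k^2(z_k+2\Gamma_k)$. Thus
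$$
\dot\Psi_k=-\tau_kR(z_k)(z_k-\Gamma_k),\qquad \ddot\Psi_k=\tau_k^2R(z_k)\big[q(z_k)(z_k-\Gamma_k)^2+z_k+2\Gamma_k\big].
$$
Given $K=k$, the maximum has density $F(x)R(z_k)/(s_k\lambda_k)$. Differentiating $W=\int(\mathbf 1_{x>0}-F)\,dx-\lambda\cdot c$ twice therefore gives
$$
\ddot W=\sum_k\lambda_ks_k\tau_k^2\,J_k(\Gamma_k)-\int F\Big(\sum_k\dot\Psi_k\Big)^2dx,\tag{B.2}
$$
where
$$J_k(\Gamma)=\mathbb E\big[q(Z_k)(Z_k-\Gamma)^2+Z_k-2\Gamma\ \big|\ K=k\big].$$
We have $C\le W$ along the path, with equality at $t=0$, so $\ddot C\le\ddot W$. It suffices to show that $\min_\Gamma J_k(\Gamma)<0$.

**Step 3: the one-arm inequality.** Let $\tilde{\mathbb E}$ refer to the law of $Z_k$ given $K=k$, reweighted by $q$. Its density $e^{-U}$ is proportional to $q(z)R(z)F(b_k+s_kz)$. Put $f=z+1/q$ and $\omega=v/q^2$. Since $1+zq=q^2+v$,
$$
J_k(\Gamma)=\mathbb E[q(Z_k)\mid K=k]\cdot\tilde{\mathbb E}\big[(f-\Gamma)^2-(1+\omega)\big].
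$$
We have $f'=1-\omega$. Because $F$ is log-concave, $U''\ge-(\log qR)''=2v-1+\omega$. By (B.1),
$$
(1+\omega)(2v-1+\omega)-(1-\omega)^2=2p/q^2>0 .
$$
Hence $U''>0$ and $f'^2/U''<1+\omega$.

The inequality of Brascamp and Lieb (1976, Theorem 4.1) states that $\mathrm{Var}\,f\le\mathbb E[f'^2/U'']$ under a density $e^{-U}$ with $U''>0$, for every $C^1$ function $f$ of finite variance. Taking $\Gamma=\tilde{\mathbb E}f$ gives $J_k(\Gamma)<0$. ∎

### Proof of Lemma A.2

By symmetry, $b(u)=0$, so $C(u)=sm_1$. The matrices $H(u)$ and $\nabla b(u)$ commute with all permutations and are therefore multiples of $P$. Taking the trace of the last identity in Lemma A.1 gives $s^2\,\mathrm{tr}H(u)=sm_1$.

The value $\ddot C$ is the minimum of $\ddot W$ over $\dot c$, attained at $\dot c=\nabla b\,\dot\lambda$. At $u$ we may thus take all $\Gamma_k$ equal. The integral in (B.2) then vanishes, because $\sum_k\tau_k=0$.

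Given $K=k$, the variable $Z_k$ is distributed as $M=Z^\vee$. The density of $M$ has logarithmic derivative $(d-1)q(z)-d\,z$. Integration by parts gives, for polynomials $f$,
$$(d-1)\,\mathbb E[q(M)f(M)]=d\,\mathbb E[Mf(M)]-\mathbb Ef'(M).$$
Consequently,
$$
J_k(\Gamma)=\frac d{d-1}\Big[m_1\Gamma^2-2\Big(m_2+1-\frac2d\Big)\Gamma+m_3+\Big(1-\frac3d\Big)m_1\Big].
$$
The minimizer is $\Gamma=(m_2+1-2/d)/m_1$, and the minimum is $-d\kappa^2/((d-1)m_1)$. This minimum is negative by Step 3 above. The stated formulas follow from $\dot\lambda=2\tau/d$ and $\dot c=s\Gamma\tau$. ∎

### Proof of Lemma A.3

We use the Cornish–Fisher expansion of a gamma variable. Suppose $\sqrt T\le a\le\alpha T$, and represent $G_a$ as the decreasing quantile transform of a standard normal variable $Z_0$. On $|Z_0|\le\log T$,
$$
G_a=a-\sqrt a\,Z_0+\tfrac13(Z_0^2-1)+\tilde O(a^{-1/2}).\tag{B.3}
$$
To verify the uniformity, note that by Stirling's formula, $(G_a-a)/\sqrt a$ has density $\phi(z)[1+(z^3-3z)/(3\sqrt a)+\tilde O(1/a)]$ on $|z|\le2\log T$. Integrate from the nearer tail, using Chernoff's bound outside this range. The distribution function is then $\Phi(z)-\phi(z)[(z^2-1)/(3\sqrt a)+\tilde O(1/a)]$ on $|z|\le\log T+1$, and inversion gives (B.3).

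**Step 1: Gaussian representation.** Condition on the pilot, and write
$$N_k=(1-t_k)\lambda_kT,\qquad N_k'=(1+\zeta_k)\lambda_kT .$$
Then $t_k\sim T^{-0.2}$ is deterministic. Represent the sums of batches 2 and 3 through (B.3), with independent standard normal vectors $Z'$ and $Z''$. Outside a negligible event, all their coordinates are at most $\log T$ in absolute value. The pathwise estimates below hold there.

With $\tilde Z_k=Z_k'/\sqrt{1-t_k}$, we have $\eta-\hat\eta^{(2)}=\varepsilon S\tilde Z+\tilde O(\varepsilon^2)$. Since $c=O(1)$ and $\varepsilon\nabla c=O(\varepsilon+\delta^2)$,
$$
\zeta=\zeta^0-\varepsilon\Pi S\tilde Z+\tilde O\big(\varepsilon(\varepsilon+\delta^2)\big),\tag{B.4}
$$
where
$$\zeta^0_k=-\varepsilon(\Pi c(\lambda))_k-\frac{2n_0}{\lambda_kT}=-\varepsilon(\Pi b)_k+o(\varepsilon).$$
In particular, batch 3 has size $(t_k+\zeta_k)\lambda_kT\asymp T^{0.8}$. With $a=\alpha\lambda_kT$,
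$$
e^{(\hat\eta^{(3)}_k-\eta_k)/\beta}=1-\frac{\sqrt{1-t_k}\,Z_k'+\sqrt{t_k+\zeta_k}\,Z_k''}{\sqrt a\,(1+\zeta_k)}+\frac{Z_k'^2+Z_k''^2-2}{3a}+\tilde O(T^{-1.4}).
$$
Define the standard normal vector $Z$ by $Z_k=\sqrt{1-t_k}\,Z_k'+\sqrt{t_k}\,Z_k''$. Expand $\sqrt{t_k+\zeta_k}$ and the logarithm, using $\beta/\sqrt a=\varepsilon s_k$. This gives
$$\varepsilon^{-1}(\eta-\hat\eta^{(3)})=SZ+\xi^{(1)}+\tilde O(T^{-0.7}),$$
where
$$
\xi^{(1)}_k=s_k\zeta_k\Big(\frac{Z_k''}{2\sqrt{t_k}}-Z_k\Big)+\frac{\varepsilon s_k^2}{\beta}\Big(\frac{Z_k^2}2-\frac{Z_k'^2+Z_k''^2-2}3\Big)=\tilde O(T^{-0.4}).
$$
Since $Z-\tilde Z=\tilde O(T^{-0.1})$, the target $Tw$ moves by $\tilde O(T^{0.4})=o(n_0)$ between steps 3 and 4. All instructions are therefore feasible.

**Step 2: the final mismatch.** Taylor expansion of $c$ shows that, up to a multiple of $\mathbf 1$,
$$
\varepsilon^{-1}\log\frac{\lambda}{n/T}=c(\lambda)+SZ+\xi+o(\varepsilon+\delta^2),\qquad \xi=\xi^{(1)}+\xi^{(2)}+\xi^{(3)},
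$$
where
$$
\xi^{(2)}=-\varepsilon\,\nabla c\,\Lambda\Pi SZ,\qquad \xi^{(3)}_k=-\varepsilon\,\big(n_k-Tw_k(\hat\lambda^{(3)})\big)/\lambda_k .
$$
Within the same error, we replace $\zeta$ in $\xi^{(1)}$ by its affine part in (B.4). Then $\xi^{(1)}$ is a polynomial in Gaussian variables, and the negligible event may be restored in expectations.

Unbiased rounding gives $\mathbb E[\xi^{(3)}\mid Z]=0$. Gaussian regression gives
$$
\mathbb E[\tilde Z\mid Z]=Z,\qquad \mathbb E[Z_k''\mid Z]=\sqrt{t_k}\,Z_k,
$$
$$
\mathbb E[\tilde Z_jZ_k''\mid Z]=\sqrt{t_k}\,(Z_jZ_k-\mathbf 1_{j=k}),\qquad \mathbb E[Z_k'^2+Z_k''^2\mid Z]=Z_k^2+1 .
$$
Write $X=b+SZ$. Up to a deterministic vector of size $O(\varepsilon)$ and an error $o(\varepsilon)|Z|$, it follows that
$$
\mathbb E[\xi\mid Z]=\varepsilon\,\varphi(Z)+\varepsilon^2\nu^2\,\nabla g\,\Lambda\Pi SZ,\tag{B.5}
$$
where
$$\varphi_k(Z)=\tfrac12s_kZ_k(\Pi X)_k+\frac{s_k^2Z_k^2}{6\beta}-(\nabla b\,\Lambda\Pi SZ)_k .$$

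**Step 3: averaging the loss.** Put $X^0=c(\lambda)+SZ$. The first identity in (A.1) gives
$$
\varepsilon^{-1}\mathbb E\,r=\mathbb E\,\ell_\lambda(X^0+\xi)+\frac\varepsilon2\sum_j\lambda_j\mathbb E(X^\vee-X_j)^2+o(\varepsilon+\delta^2).
$$
Outside a negligible event, $|\xi|$ is at most a deterministic number $\bar\xi=\tilde O(T^{-0.4}+\delta^2)$. The function $\ell_\lambda$ is linear between $X^0$ and $X^0+\xi$ unless two coordinates of $X^0$ are within $2\bar\xi$ of each other. That event has probability $O(\bar\xi)$. With $K^0=\arg\max_kX_k^0$, we obtain
$$
\mathbb E\,\ell_\lambda(X^0+\xi)=W(\lambda,c(\lambda))+\mathbb E\big[(e_{K^0}-\lambda)\cdot\mathbb E[\xi\mid Z]\big]+O(\bar\xi^2).
$$
Here $\bar\xi^2=o(\varepsilon+\delta^2)$, and the first term equals $C+\frac12\nu^4\varepsilon^2g^\top Hg+O(\delta^3)$.

Since $\Pr(K^0\ne K)=O(\delta)$, we may replace $K^0$ by $K$. Deterministic vectors then contribute nothing, because $\mathbb Ee_K=\lambda$. We also have $\Lambda\Pi S^2H=\nu^2H$, so by Lemma A.1 the last term of (B.5) contributes $\nu^4\varepsilon^2\,\mathrm{tr}(H\nabla g)$. This proves the expansion, with
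$$
B^+=\tfrac12\sum_j\lambda_j\mathbb E(X^\vee-X_j)^2+\mathbb E[(e_K-\lambda)\cdot\varphi(Z)].
$$

At $u$, use $\mathbb E[Z^\vee Z_j]=1/d$. The first term of $B^+$ is $\frac{s^2}2(m_2+1-2/d)$, and by Lemma A.2 the term containing $\nabla b$ cancels it. The other two terms of $\varphi$ contribute $\frac{s^2}2(m_2-1)$ and $\frac{s^2}{6\beta}(m_2-1)$. Their sum is $B_0$. ∎

### Proof of Lemma A.4

Condition on a good pilot, and evaluate $b$ and $S$ at $\lambda'$. Then $s_k=O(T^{0.175})$. If $b_j\ge b_k$, Lemma A.1 gives
$$
\lambda_k'\le\Pr(b_k+s_kZ_k\ge b_j+s_jZ_j)\le\exp\Big(-\frac{(b_j-b_k)^2}{2(s_j^2+s_k^2)}\Big).
$$
As $b\perp\mathbf 1$, it follows that $|b|=\tilde O(T^{0.175})$.

For $k\in\mathcal I$, represent the second batch by (B.3) with a normal variable $Z_k$. For the other arms, introduce independent auxiliary normal variables. Put $X=b+SZ$ and $x=\eta-a$. For $k\in\mathcal I$ we have $N_k=\lambda_k'T(1+O(T^{-0.2}))\ge T^{0.65}/2$. Outside a negligible event, therefore,
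$$
x_k=\varepsilon X_k+o(\varepsilon)=\tilde O(T^{-0.325})\quad(k\in\mathcal I),\qquad x_k=-(1+o(1))T^{-0.2}\quad(k\notin\mathcal I).
$$
The maximum of $x$ is attained in $\mathcal I$. The arms outside $\mathcal I$ have total weight $O(T^{-0.35})$, so $w_k/\lambda_k=1+\tilde O(T^{-0.325})$ on $\mathcal I$. In particular $N_k\le T'w_k$, and the branch is feasible.

In the first identity of (A.1), the arms outside $\mathcal I$ contribute $O(T^{-0.55})$ to $r$. The quadratic terms from $\mathcal I$ contribute $\tilde O(T^{-0.65})$, and using $T'$ in place of $T$ costs $O(T^{-0.55})$. Finally, $\lambda_j/\lambda_j'=1+O(T^{-0.22})$ on $\mathcal I$, while $|X|=\tilde O(T^{0.175})$. Thus
$$
\varepsilon^{-1}r\le\sum_{j\in\mathcal I}\lambda_j'(X^\vee-X_j)+o(1)\le\ell_{\lambda'}(X)+o(1).
$$
Taking expectations finishes the proof. ∎

### Proof of Lemma A.5

**Step 1: the prior.** For normal arms, set all means to zero. Draw $y\sim\psi^2$, and independently draw $t\in(-1,1)$ with density proportional to $e^{-1/(1-t^2)}$. Put $\eta=\log\lambda+t\mathbf 1$. The density of $\eta$ is proportional to $e^{-V}$, where
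$$
V=-2\log\frac{\psi(y)}{\max\psi}+\frac1{1-t^2}-\sum_k\log\lambda_k\ \ge0,
$$
and $V=\infty$ off the support. The form of a test function gives
$$
|\nabla^jV|=O\big(h^{-j}(1+V)^4\big)\quad(1\le j\le3),\qquad \Pr(V(\eta)>x)=O(e^{-x}).\tag{B.6}
$$
In particular, from a point where $V\le3\log^2T$, a displacement of size $\tilde O(\varepsilon)$ changes $V$ by $\tilde O(\delta)$ and stays in the support.

Let $A(\lambda)=S^2HS^2$. We have $\partial\lambda/\partial\eta=\Lambda\Pi$ and $HS^2\Lambda\Pi=\nu^2H$. Integration by parts and (B.6) give
$$
\mathbb E\,\mathrm{tr}(A\nabla^2V)=\mathbb E[\nabla V^\top A\nabla V]+O(1/h)=4\nu^4\!\int\nabla_\lambda\psi^\top H\nabla_\lambda\psi\,dy+O(1/h).\tag{B.7}
$$

For $w\in\Delta$, evaluate $S,\Lambda,\Pi$ at $w$, put $X=c+SZ$, and define
$$
B^-(w,c)=\mathbb E\Big[\ell_w(X)^2-\tfrac12\sum_jw_j(X^\vee-X_j)^2+\frac{\ell_w(X)}{6\beta}\sum_ks_kZ_k^3\Big]-\nabla C(w)\cdot\Lambda\Pi c .
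$$
Let $B^-(w)=B^-(w,b(w))$, a smooth function.

Now fix a policy, let $w=n/T$, and set
$$
\mathcal Q=\varepsilon^{-1}r(w\|\lambda)-C(\lambda)-\varepsilon B^-(\lambda)+\tfrac12\varepsilon^2\,\mathrm{tr}\big(A(\lambda)\nabla^2V(\eta)\big)\,\mathbf 1\{V(\eta)\le3\log^2T\}.
$$
By (B.6) and (B.7), it suffices to prove $\mathbb E\mathcal Q\ge-o(\varepsilon+\delta^2)$. Since $\mathcal Q\ge\varepsilon^{-1}r-O(1)$, negligible events can be discarded.

**Step 2: exceptional transcripts.** Let $\underline\lambda>0$ be a lower bound on all coordinates of the profiles in the support. If some $w_k<\underline\lambda/2$, then $r\ge1$, and $\mathcal Q\ge0$ for large $T$.

Otherwise, compute $\hat\eta$ from all the observations. Chernoff's bound and a union bound over sample sizes give $|\hat\eta-\eta|\le\varepsilon\log T$ outside a negligible event. By (B.6), the event that $\min_kw_k\ge\underline\lambda/2$ and $V(\hat\eta)>2\log^2T$ is negligible. We may therefore fix a transcript with $\min_kw_k\ge\underline\lambda/2$ and $V(\hat\eta)\le2\log^2T$.

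**Step 3: the posterior.** Whatever the policy, the likelihood of $\eta$ is proportional to
$$
\prod_k\exp\Big(-\alpha n_k\Big[\frac{\eta_k-\hat\eta_k}\beta+e^{-(\eta_k-\hat\eta_k)/\beta}\Big]\Big).
$$
From now on, evaluate $S,\Lambda,\Pi$ at $w$. Write $V''=\nabla^2V(\hat\eta)$, and define $z$ by
$$\eta=\hat\eta-\varepsilon^2S^2\nabla V(\hat\eta)+\varepsilon Sz .$$
The likelihood is log-concave. On $|z|>\log^2T$, it is at most $e^{-c_2|z|\log^2T}$ times its maximum, for some $c_2>0$. The prior density is everywhere at most $e^{2\log^2T}$ times its value at $\hat\eta$. So this region has negligible posterior probability.

On $|z|\le\log^2T$, Taylor expansion shows that the posterior density of $z$ equals the standard normal density times
$$
1+\frac{\varepsilon}{6\beta}\sum_ks_kz_k^3-\frac{\varepsilon^2}2\big(z^\top SV''Sz-\mathrm{tr}(SV''S)\big)+\tilde O(\varepsilon\delta+\delta^3).\tag{B.8}
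$$

**Step 4: the posterior loss.** Up to a multiple of $\mathbf 1$, we have $\log(\lambda/w)=\varepsilon X$ with $X=c+Sz$, where $c\perp\mathbf 1$ is determined by the transcript. If $|c|>\log^3T$, then (A.1) gives $\varepsilon^{-1}r\ge\ell_\lambda(X)\to\infty$ uniformly on $|z|\le\log^2T$, so $\mathcal Q\ge0$ there.

If $|c|\le\log^3T$, the second identity in (A.1) and Taylor expansion give
$$
\varepsilon^{-1}r=\ell_w(X)+\varepsilon\Big[\ell_w(X)^2-\tfrac12\sum_jw_j(X^\vee-X_j)^2\Big]+\tilde O(\varepsilon^2),
$$
$$C(\lambda)=C(w)+\varepsilon\nabla C(w)\cdot\Lambda\Pi X+\tilde O(\varepsilon^2).$$
In the last two terms of $\mathcal Q$, we can replace $(\lambda,\eta)$ by $(w,\hat\eta)$ at a cost of $\tilde O(\varepsilon\delta+\delta^3)$. Now integrate against (B.8), using
$$\mathbb E[\ell_w(c+SZ)(ZZ^\top-I)]=SH(w,c)S.$$
With $b=b(w)$, we obtain
$$
\begin{aligned}
\mathbb E[\mathcal Q\mid\text{transcript}]\ \ge\ &W(w,c)-C(w)+\varepsilon\big[B^-(w,c)-B^-(w,b)\big]\\
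&-\tfrac12\varepsilon^2\,\mathrm{tr}\big(S^2[H(w,c)-H(w,b)]S^2V''\big)-\tilde O(\varepsilon\delta+\delta^3).
\end{aligned}
$$
The derivatives of $B^-(w,c)$ and $H(w,c)$ in $c$ grow at most polynomially. The two terms containing differences are thus $\tilde O(\varepsilon+\delta^2)\,|c-b|$. By the growth bound in Lemma A.1, the right side is at least
$$-\tilde O\big((\varepsilon+\delta^2)^2+\varepsilon\delta+\delta^3\big)=-o(\varepsilon+\delta^2),$$
uniformly over transcripts and policies.

**Step 5: the value at $u$.** Here $b=0$. Since $\mathbb E[Z^\vee Z_j]=1/d$, the first two terms of $B^-(u)$ sum to
$$s^2\Big(m_2-\frac1d\Big)-\frac{s^2}2\Big(m_2+1-\frac2d\Big)=\frac{s^2}2(m_2-1).$$
For the third term, integration by parts gives $\mathbb E[f(Z)Z_k^3]=\mathbb E[\partial_kf(Z)(Z_k^2+2)]$ for Lipschitz $f$. That term therefore equals
$$
\frac{s^2}{6\beta}\sum_k\mathbb E\Big[\Big(\mathbf 1_{K=k}-\frac1d\Big)(Z_k^2+2)\Big]=\frac{s^2}{6\beta}(m_2-1).
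$$
Hence $B^-(u)=B_0$. ∎
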